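# Spike-timing-dependent learning with global inhibition approaches the Gardner bound for long patterns in a network of spike response neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Yoshioka's spike-timing-dependent learning rule in a network of $N$ spike response neurons with double-exponential postsynaptic potentials, a refractory period and global inhibition. The patterns are random, with one spike per neuron in a period $T$, and the learning window has zero integral. We let $N\to\infty$ and then $T\to\infty$. Suppose that a single pattern is replayed by a linearly stable wave that crosses the threshold transversally. We prove that the storage capacity is $(\eta+o(1))N/(2\ln T)$, where $\eta$ is the squared cosine between the postsynaptic potential and the window, taken on the time scale of the replay. Below this load, every pattern is recalled from a short, sufficiently accurate cue and is replayed forever with vanishing local error. Above it, almost no pattern can be replayed at that speed from any cue. Under Gardner's criterion, in which each neuron is driven by the exact pattern, no synaptic matrix without self-couplings exceeds $\eta=1$. Without inhibition, transversal waves reach at most $3/4$ of this bound, whatever the window. With inhibition that is no slower than excitation, explicit windows have stable waves and come arbitrarily close to the bound.

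## 1 Introduction

Two questions have guided the theory of associative memory since the Hopfield model [1, 2]. How many patterns does a given learning rule store, and how far is this from the best that any synaptic matrix can do? For sparse static patterns, replica calculations gave a remarkable answer. The Hebbian capacity of Tsodyks and Feigel'man [3] agrees to leading order with Gardner's optimum [4].

Much less is known when memories consist of spike timings [5]. Starting from the plasticity measured by Bi and Poo [6] and others, Yoshioka [7] proposed a rule that encodes periodic spike patterns in a single pass. He solved the retrieval state for finitely many patterns and showed that a window of zero integral cancels the mean crosstalk. A linear stability analysis followed in [8]. He left a rigorous derivation of the capacity open. His simulations suggested that global inhibition slows the replay and also raises the capacity.

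Later estimates of the capacity of such spiking networks have been numerical [9, 10]. Weights obtained by iterative training or optimization were studied in [11, 12]. For sequences in discrete time there are rigorous bounds [13] and dynamical mean-field calculations [14, 15]. These results do not tell us whether spike-timing-dependent plasticity is an efficient way to store spike timings, or what inhibition contributes.

In the present paper we answer both questions for long patterns, using spike response neurons in place of the Hodgkin-Huxley neurons of [7]. We consider replay at a uniform speed with transversal threshold crossings, and measure the load in units of $N/(2\ln T)$ patterns.

1. The capacity of a linearly stable replay is exactly the squared cosine $\eta$ between the window and the postsynaptic potential (Theorem 1).
2. Under Gardner's criterion, the capacity of an arbitrary matrix without self-couplings is at most $1$ (Theorem 2).
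3. If inhibition cancels a fraction $\gamma\le 1/2$ of the excitation, the capacity of the rule is at most $3/(3+(1-2\gamma)^2)$ (Theorem 3).
4. With strong inhibition that is no slower than excitation, the capacity of the rule comes arbitrarily close to $1$ (Theorem 4). Here the stability of the replay is proved, not assumed.

The reason for the last two statements is a conflict between noise and stability. The window with the best signal-to-noise ratio puts the replay on the slow branch of traveling waves, which is unstable without inhibition. Uniform inhibition stabilizes this branch and adds no crosstalk.

Several ideas come from earlier work. Bounding the crosstalk uniformly over all small sets of errors goes back to Newman [16] and to Komlós and Paturi [17]. The two branches of spike waves and their characteristic equation are known from [18, 19], and slow pulses sustained by inhibition from [20]. A window shaped like the postsynaptic potential was derived for supervised learning in a single neuron in [21]. The new difficulty is to control spike times, missing spikes and false spikes for all time, up to the exact critical load, in a network that has neither a clock nor an energy function.

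Section 2 defines the model and the capacity. Section 3 derives the capacity of the learning rule, and section 4 treats arbitrary matrices. Section 5 is devoted to global inhibition, and section 6 discusses the scope of the results. Two probabilistic estimates are proved in the appendices.

## 2 Model of a network of spike response neurons

Let $X_i=\sum_k\delta_{t_i(k)}$ be the spike train of neuron $i$. Put $n=N/T$, the number of spikes per unit time in a pattern. The input $u_i$ and the membrane potential $V_i$ are

$$u_i=\sum_j J_{ij}\,S*X_j-\frac gn\sum_j S_I*X_j,\qquad V_i(t)=u_i(t)-\sum_{t_i(k)<t}\rho\big(t-t_i(k)\big).\tag{1}$$

Here $g\ge0$ is the intensity of global inhibition. The postsynaptic potentials vanish for $t<0$, and for $t\ge0$ they are

$$S(t)=e^{-t/\tau_1}-e^{-t/\tau_2},\qquad S_I(t)=e^{-t/\tau_{I,1}}-e^{-t/\tau_{I,2}},$$

with $\tau_1>\tau_2>0$ and $\tau_{I,1}>\tau_{I,2}>0$. The reset kernel $\rho\ge0$ is continuous on $[0,\infty)$ and decays exponentially.

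A neuron fires as soon as $V_i\ge\theta$ and at least a time $r$ has passed since its last spike, where $\theta,r>0$. This rule applies for $t\ge0$. For $t<0$ we prescribe arbitrary spike trains with gaps of at least $r$, and call them the *cue*. Leaky integrate-and-fire neurons with exponential synaptic currents, subtractive reset and a minimal interspike interval are a special case.

### 2.1 The learning rule and the limit of long patterns

The firing times $s_i^\mu$ ($\mu=1,\dots,P$) are independent and uniform on the circle of length $T$. For a function $f$, write $\tilde f(t)=\sum_kf(t+kT)$. The rule of [7], with the synaptic gain absorbed into the window $W$, is

$$J_{ij}=\frac1n\sum_{\mu=1}^P\tilde W(s_i^\mu-s_j^\mu)\quad(i\ne j),\qquad J_{ii}=0.\tag{2}$$

We assume throughout that $W$ is Lipschitz, that $W$ and $W'$ decay exponentially, and that $\int W=0$. Fix $\kappa\in(0,1]$ such that $W,W',S,S_I,\rho$ are all $O(e^{-3\kappa|t|})$. The inner product and norm of $L^2(\mathbb R)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

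We take $P=\lfloor\alpha N\rfloor$, where $\alpha=\alpha(T)$ satisfies

$$2\alpha\ln T\to a\in(0,\infty),$$

and call $a$ the *load*. A statement holds *with high probability* (w.h.p.) if, for every sufficiently large fixed $T$, its probability tends to one as $N\to\infty$. We write $o(1)$ for a quantity that is w.h.p. smaller than any prescribed positive number, uniformly over the patterns, cues and times in question.

By the Dvoretzky-Kiefer-Wolfowitz inequality, all patterns are w.h.p. equidistributed. We may therefore replace $n^{-1}\sum_jf(s_j^\mu)$ by $\int_0^T f$, with an error $o(1)$ that is uniform over functions with bounded supremum and variation.

### 2.2 Retrieval waves

Replay at speed $c$ means firing at the times $(s_i^\mu+kT)/c$. The substitution

$$s_i^\mu\to s_i^\mu/c,\qquad T\to T/c,\qquad W(t)\to cW(ct),\qquad g\to cg\tag{3}$$

leaves the network and the load unchanged and turns the speed into $1$. All definitions for speed $c$ are understood after this substitution.

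When a single pattern is replayed in the limit above, a neuron with $s_i^\mu=0$ receives the input

$$U(t)=\int W(x)S(t+x)\,dx-g\int S_I .$$

We say that there is a *retrieval wave* if

$$U(0)=\theta,\qquad h:=U'(0)>0,\qquad U(t)<\theta\ \ (t<0),\qquad U(t)-\rho(t)<\theta\ \ (t\ge r).\tag{4}$$

This is the perfect retrieval state of [7], with a transversal crossing. The excitation at the firing time is $\Delta=\langle W,S\rangle=\theta+g\int S_I>0$, and $U(\pm\infty)=\theta-\Delta$. Define

$$\eta=\frac{\langle W,S\rangle^2}{\|W\|^2\|S\|^2},\qquad K=WS'-gS_I',\qquad E(\lambda)=h-\int_0^\infty K(x)e^{-\lambda x}dx .\tag{5}$$

Since $h=\int K$, we have $E(0)=0$. The wave is *linearly stable* if this zero is simple and $E$ has no other zero with $\operatorname{Re}\lambda\ge0$.

### 2.3 Retrieval error and storage capacity

For a signed measure $\nu$ put

$$\|\nu\|_t=\sup\Big\{\int_{s<t}f\,d\nu:\ f\text{ Lipschitz},\ |f(s)|,|f'(s)|\le e^{\kappa(s-t)}\Big\}.$$

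With $X_i^{\mu,\psi}=\sum_k\delta_{s_i^\mu+\psi+kT}$, the retrieval error is

$$\operatorname{err}^\mu(t)=\inf_\psi\frac1n\sum_i\|X_i-X_i^{\mu,\psi}\|_t .$$

This is a Victor-Purpura distance [22] with fading memory. It counts the jitter, the missing spikes and the false spikes of all $N$ neurons, relative to the number $n$ of correct spikes per unit time. A segment of the pattern preceded by silence has a small error once the segment exceeds a length that does not depend on $T$.

We say that the load $a$ is *stored* if there are $\delta_0,C,\lambda>0$ with the following property. For every $\delta>0$, w.h.p., every pattern $\mu$ and every cue with $\operatorname{err}^\mu(0)<\delta_0$ satisfy

$$\int_t^{t+1}\operatorname{err}^\mu(s)\,ds\le Ce^{-\lambda t}\operatorname{err}^\mu(0)+\delta\qquad\text{for all }t\ge0.\tag{6}$$

The cue may depend on all the patterns. The *capacity* $a_c$ is the supremum of the $a\ge0$ such that every load in $(0,a)$ is stored.

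## 3 Analysis of retrieval in the case of an extensive number of patterns

**Theorem 1.** *Suppose that there is a retrieval wave (4).*

*(a) If $a<\eta$ and the wave is linearly stable, the load $a$ is stored.*

*(b) If $a>\eta$, there is $\delta_1>0$ such that w.h.p., for all but $o(P)$ patterns, $\operatorname{err}^\mu(t)\ge\delta_1$ for every cue and every $t\ge1$.*

*(c) Let $a<\eta$, and let $E$ have a positive real zero. For every $M$ and every sufficiently small $\delta>0$, w.h.p. each pattern has a cue with error below $\delta$ for which the error exceeds $M\delta$ throughout some later unit interval.*

*Consequently $a_c\le\eta$, with equality for a linearly stable wave, and $a_c=0$ if $E$ has a positive real zero.*

In this section $C$ denotes constants that depend only on the model parameters and on $a$.

### 3.1 The crosstalk has a sharp ceiling

Fix the target pattern $\mu$ and write $s_j=s_j^\mu$. Let $Z$ be the part of $J$ produced by the other patterns. It is independent of the target. The *mass* of a vector is $|v|=n^{-1}\sum_j|v_j|$, and its mass outside an arc $I$ is the same sum restricted to $s_j\notin I$. Put $W_\infty=\sup_{T\ge1}\|\tilde W\|_\infty$. The following estimate is proved in appendix A.

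**Lemma 1.** *Fix $\Lambda>1$ and $\omega>0$, and take $T$ and then $N$ large. Let $y,v\in[-1,1]^N$ be independent of $Z$, with disjoint supports, $|y|\le p$ and $\sum_j v_j^2\le qn$. If $p,q,b\in[1/\Lambda,\Lambda]$ and $2bpW_\infty\le1$, then*

$$\ln\mathbb E\exp\big(b\ln T\;y^{\mathsf T}Zv\big)\le(1+\omega)\frac{a\|W\|^2}{4}\,b^2pq\,n\ln T .$$

*The same bound holds for $v^{\mathsf T}Zy$.*

Errors made during replay depend on $Z$, so we also need a bound that holds for all vectors at once.

**Lemma 2.** *There is $C_0=C_0(W,a)$ such that, for any $\Lambda,\omega>0$, the following holds w.h.p. For every $\mu$, every arc $I$ of length $\Lambda$, and all $y,v\in[-1,1]^N$ with masses $p',q'\le1$ outside $I$,*

$$\frac1n|y^{\mathsf T}Zv|\le C_0\sqrt{|y|\,|v|\,(p'+q')}+\omega .$$

*Proof.* Round $|y|,|v|,p',q'$ up to multiples of a small $\omega'$, add $\omega'$, and call the results $p,q,p',q'$. There are finitely many possibilities, and $p',q'\le2$. For small $\omega'$ the rounding costs at most $\omega$.

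The vector $y$ is a convex combination of vectors in $\{0,\pm1\}^N$ with at most $pn$ nonzero entries, at most $p'n$ of them outside $I$. The analogous statement holds for $v$. Since $Z_{ii}=0$, the form $y^{\mathsf T}Zv$ is four times the average of $(y1_A)^{\mathsf T}Z(v1_{A^c})$ over all sets $A$. It thus suffices to treat such sign vectors with disjoint supports. For given $I$ there are at most $\exp\{n[(p'+q')\ln T+C_\Lambda]\}$ pairs.

Take $b_0=1/(4W_\infty)$ and $b=b_0\sqrt{(p'+q')/(pq)}$. Then $2b\min(p,q)W_\infty\le1$. Lemma 1 and Markov's inequality give

$$\mathbb P\Big(y^{\mathsf T}Zv>Cn\sqrt{pq(p'+q')}\Big)\le\exp\Big\{-\big(Cb_0-\tfrac12a\|W\|^2b_0^2\big)(p'+q')\,n\ln T\Big\}.$$

Choose $C$ so that the first bracket is at least $2$. As $p'+q'\ge2\omega'$, the union bound over pairs is below $e^{-n}$ for large $T$. The patterns and the sets of neurons cut out by arcs contribute only a factor $O(N^3)$. ∎

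The crosstalk of the exact pattern is $\xi(t)=Zv^*(t)$, where $v_j^*(t)=\tilde S(t-s_j)$. Its effective maximum turns out to be

$$\Xi=\sqrt a\,\|W\|\,\|S\| .$$

Note that $a<\eta$ is equivalent to $\Xi<\Delta$.

**Lemma 3.** *Fix $\Lambda\ge1$ and $\varepsilon,\omega>0$. W.h.p., for every $\mu$ and every interval $I$ of length $\Lambda$:*

*(i) $\sum_{s_i\in I}\sup_{t\in I}|\xi_i(t)|\le\omega n$;*

*(ii) at most $\omega n$ of the $N$ neurons have $\sup_{t\in I}\xi_i(t)>\Xi+\varepsilon$.*

*Moreover, w.h.p., for all but $o(P)$ patterns:*

*(iii) at every time $t$, at least $\Lambda n$ neurons have $\xi_i(t)>\Xi-\varepsilon$.*

*Proof.* For $t\in I$, the vector $v^*(t)$ and its time derivative have bounded entries and bounded mass. Their mass outside a sufficiently long arc around $I$ is as small as we please. Apply Lemma 2 to that arc, with a vector of signs for $y$. We obtain

$$\frac1n\sum_{s_i\in I}\big(|\xi_i(t)|+|\xi_i'(t)|\big)=o(1),\qquad \frac1n\sum_{i\in A}|\xi_i'(t)|\le Cp+o(1)$$

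for every set $A$ of $pn\le n$ neurons. Here and below we ignore the rounding of $pn$. The first bound gives (i), because $\sup_I|f|\le\int_I(|f|+|f'|)$.

The second bound gives a mesh $\vartheta=\vartheta(\varepsilon)$ such that, for any fixed $p$, fewer than $pn$ of the $\xi_i$ oscillate by more than $\varepsilon/3$ on any given interval of length $\vartheta$. It remains to consider times $t$ on a grid of this mesh.

For (ii), put $x=\Xi+\varepsilon/3$, and choose $\omega'>0$ so that $\Xi'=(1+\omega')\Xi<x$. Let $A$ have $pn$ members. Use Lemma 1 with $y=1_A$, $v=v^*(t)1_{A^c}$, $q=(1+\omega')\|S\|^2$ and $b=2x/\Xi'^2$, which is allowed for small $p$. It gives

$$\mathbb P\big(y^{\mathsf T}Zv\ge xpn\big)\le T^{-pn\,x^2/\Xi'^2}.$$

There are at most $(eT/p)^{pn}$ sets $A$. Hence w.h.p. this event occurs for no set, grid time or pattern. By Lemma 2, the omitted vector $v^*(t)1_A$ contributes at most $(Cp^{3/2}+o(1))n$, which is below $pn\varepsilon/3$ for small $p$. So fewer than $pn$ neurons have $\xi_i(t)>\Xi+2\varepsilon/3$. Summing over the grid cells that meet $I$ and taking $p$ small proves (ii).

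For (iii), assume $\varepsilon<\Xi$ and condition on the target. Then $\xi_i(t)=n^{-1/2}\sum_{\mu'\ne\mu}Y_i^{\mu'}$, with

$$Y_i^{\mu'}=n^{-1/2}\sum_{j\ne i}\tilde W(s_i^{\mu'}-s_j^{\mu'})\,v_j^*(t).$$

These variables are centered, are independent for different $\mu'$, and have bounded fourth moments. For $i\ne k$ the covariance of $Y_i^{\mu'}$ and $Y_k^{\mu'}$ is $O(1/n)$. As $N\to\infty$, any two of the $\xi_i(t)$ therefore become independent Gaussians, with variance

$$\alpha\int_0^T\tilde W^2\int_0^T\tilde S^2\sim\frac{\Xi^2}{2\ln T}.$$

By Chebyshev's inequality, the fraction of neurons with $\xi_i(t)>\Xi-\varepsilon/2$ converges in probability to the Gaussian tail $T^{-(1-\varepsilon/(2\Xi))^2+o(1)}$. This exceeds $(\Lambda+2)/T$ for large $T$. With the oscillation bound, (iii) follows for each pattern with probability tending to one. Markov's inequality then bounds the number of exceptional patterns. ∎

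### 3.2 Below the ceiling the retrieval error contracts

**Proposition.** *Suppose that (4) holds and $a<\eta$. For every $L\ge2$ there is $C_L$ such that, for each sufficiently small $\delta>0$, w.h.p. every pattern and every cue with $\operatorname{err}^\mu(0)<\delta$ satisfy*

$$\int_0^{L+2}\operatorname{err}^\mu\le C_L\delta .\tag{7}$$

*If the wave is linearly stable, they also satisfy*

$$\int_L^{L+1}\operatorname{err}^\mu\le CLe^{-\lambda_0L}\delta+C_L\delta^{9/8},\tag{8}$$

*where $C$ and $\lambda_0>0$ do not depend on $L$.*

*Proof.* We fix $L$, then $\delta$, and then take $T$ and $N$ large. Every $o(1)$ is thus negligible against the powers of $\delta$ that appear.

Shift the target pattern, which does not change $J$, so that $\nu_i=X_i-X_i^{\mu,0}$ and $e_i=\|\nu_i\|_0$ satisfy $n^{-1}\sum_ie_i<\delta$. The refractory period gives $e_i\le C$. Take $s_i\in[-T/2,T/2)$.

Put $\varepsilon=(\Delta-\Xi)/4$ and $H=L+5$. Choose $\ell\ge1$ so that $U(t)\le\theta-\Delta+\varepsilon$ for $|t|\ge\ell$. A neuron is *near* if $s_i\in I=[-\ell,H+\ell]$, and *far* otherwise. We write $\operatorname{Av}$ for $n^{-1}$ times the sum over near neurons.

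Let $\nu_i^-$ and $\nu_i^+$ be the restrictions of $\nu_i$ to $t<0$ and $t\ge0$, and set

$$v_j^\pm=S*\nu_j^\pm,\qquad k_{ij}=\tilde W(s_i-s_j)S-gS_I,\qquad \Phi_i^\pm=\frac1n\sum_jk_{ij}*\nu_j^\pm .$$

On $[0,H]$ we have

$$u_i(t)=U(t-s_i)+\xi_i(t)+o(1)+\Phi_i^-(t)+\Phi_i^+(t)+(Zv^-(t))_i+(Zv^+(t))_i .\tag{9}$$

Let $\zeta_i$ be the supremum on $[0,H]$ of the modulus of the second and third terms together. Lemma 3(i) gives $\operatorname{Av}\zeta=o(1)$.

*Step 1: the effect of the cue.* The definition of $e_j$ gives $|\Phi_i^-(t)|\le C\delta e^{-\kappa t}$. Also

$$v^-(t)=e^{-t/\tau_1}v^{(1)}-e^{-t/\tau_2}v^{(2)},\qquad |v_j^{(1)}|,|v_j^{(2)}|\le Ce_j .$$

Put $z_i=|(Zv^{(1)})_i|+|(Zv^{(2)})_i|$, so that $|(Zv^-(t))_i|\le z_ie^{-\kappa t}$. For every set $A$ of $pn\le n$ neurons, Lemma 2 gives

$$\operatorname{Av}z\le CL\delta,\qquad\frac1n\sum_{i\in A}z_i\le C\sqrt{p\delta(p+\delta)}+o(1).\tag{10}$$

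*Step 2: the effect of new errors.* For $t\le H$ define

$$Q_j(t)=\sup\Big\{\int f\,d\nu_j^+:\ |f|,|f'|\le1,\ f=0\text{ on }[t,\infty)\Big\},\qquad Q=\frac1n\sum_jQ_j .$$

The function $Q$ is continuous and nondecreasing, $Q(0)=0$, and $Q_j\le C_L$. Since the $k_{ij}$ are causal, bounded and Lipschitz, $|\Phi_i^+(t)|\le C_1Q(t)$ for a constant $C_1$.

Since $S'$ has bounded variation, the function $x\mapsto\int_0^t\varphi(s)S'(s-x)\,ds$ is bounded and Lipschitz, uniformly over $|\varphi|\le1$. It vanishes for $x\ge t$. Hence $\int_0^t|\dot v_j^+|\le CQ_j(t)$.

Put $\chi_i(t)=\int_0^t|(Z\dot v^+)_i|$, which bounds $|(Zv^+)_i|$ on $[0,t]$. Let $B(t)n$ be the number of far neurons that fire in $[0,t)$. Before time $t$, the vector $\dot v^+$ has bounded entries and mass at most $CB(t)$ outside $I$. If $B(t)\le\delta$, Lemma 2 and the Cauchy-Schwarz inequality give, at time $t$,

$$\operatorname{Av}\chi\le C_L\sqrt{QB}+o(1),\qquad\frac1n\sum_{i\in A}\chi_i\le C_L\sqrt{pQ(p+B)}+o(1).\tag{11}$$

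*Step 3: the response of one neuron.* By (4) we can fix $\beta\in(0,1)$ such that $U'\ge h/2$ on $[-\beta,\beta]$, such that $16C_1\beta\le h$, and such that

$$\sup\{U(t+t')-\rho(t):\ t\ge r,\ |t'|\le\beta\}<\theta.\tag{12}$$

For a near neuron let $t_i$ be its first firing time in $[0,\infty)$, or $\infty$ if there is none. Put

$$D_i(t)=\sup_{0\le s\le t}|u_i(s)-U(s-s_i)|,\qquad\bar e_i=(e_i+e^{-\kappa T/2})\,e^{-\kappa\max(s_i,0)} .$$

There is a constant $D_0>0$ for which the following statements hold.

(A) If $D_i(t)\le D_0$, all spikes of neuron $i$ in $[0,t]$ lie within $\ell$ of $s_i$.

(B) Suppose also that $\bar e_i\le D_0$. If $s_i<0$, the neuron is silent on $[0,t]$. If $s_i\ge0$, it fires at most once in $[0,t]$, not before $s_i-\beta$, and

$$Q_i(t)\le|\min(t_i,t)-\min(s_i,t)|\le\frac2h\Big[D_i\big(\min(t,s_i+\beta)\big)+C\bar e_i\Big]\le\beta .\tag{13}$$

Statement (A) follows from the choice of $\ell$ and from $\rho\ge0$.

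For (B) with $s_i<0$, a tent function centered at $s_i$ shows that the cue contains a spike within $\beta$ of $s_i$. Then (12) excludes further spikes.

For (B) with $s_i\ge0$, the cue spikes $s$ of the neuron satisfy $\sum e^{\kappa s}\le2\bar e_ie^{\kappa s_i}$. From time $s_i-1$ on, they therefore cause no refractoriness and a reset term of at most $C\bar e_i$. Before $s_i-\beta$ the input stays below the threshold, by (4). The bound $U'\ge h/2$ now gives (13), and (12) excludes a second spike.

*Step 4: false spikes remain rare.* Suppose that $B(t)\le\delta$ and $Q(t)\le\sqrt\delta$ for some $t\le H$. Put $\pi_i=z_i+\chi_i(t)+\zeta_i$. By (9),

$$D_i(s)\le C\delta+C_1Q(s)+\pi_i\qquad(s\le t).$$

A near neuron that violates the hypotheses of (B) has $\pi_i+\bar e_i\ge D_0/2$, and hence $Q_i\le C_L(\pi_i+\bar e_i)$. We sum this bound, the bound (13), and the contribution $C_LB(t)$ of the far neurons. With (10) and (11) we find, for $s\le t$,

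$$Q(s)\le C_L\big(\delta+\sqrt{\delta Q(t)}\big)+\frac{2C_1}h\int_0^{s+\beta}Q\big(\min(s,x+\beta)\big)\,dx .$$

The integral is at most $\int_0^sQ+2\beta Q(s)$. By the choice of $\beta$, the last term can be absorbed on the left. Gronwall's inequality gives $Q(t)\le C_L(\delta+\sqrt{\delta Q(t)})$, and so $Q(t)\le C_L\delta$.

For $p=\delta^{3/2}$, the sums over $A$ in (10) and (11) are now at most $C_L\delta^{7/4}$, which is less than $p\,\delta^{1/8}$. Thus fewer than $\delta^{3/2}n$ neurons have $z_i+\chi_i(t)>\delta^{1/8}$. By (9) and Lemma 3(ii), all but $2\delta^{3/2}n$ far neurons satisfy

$$u_i\le\theta-\Delta+\Xi+3\varepsilon=\theta-\varepsilon\quad\text{on }[0,t].$$

The inputs are continuous, so the two suppositions of this step remain true slightly beyond $t$. They hold at $t=0$ and are preserved under increasing limits. They therefore hold up to $t=H$, which we take from now on. We conclude that

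$$Q(H)\le C_L\delta,\qquad B(H)\le2\delta^{3/2},\qquad\operatorname{Av}\chi\le C_L\delta^{5/4}.\tag{14}$$

*Step 5: three kinds of neurons.* Call a neuron *exceptional* if it is far and fires in $[0,H)$, or if it is near and $\pi_i>2\delta^{1/8}$. There are at most $4\delta^{3/2}n$ of these. All other near neurons have $D_i(H)\le3\delta^{1/8}$.

Among the latter, call a neuron *miscued* if $\bar e_i>\delta^{1/8}$. There are at most $2\delta^{7/8}n$ of these. Let $f_i$ vanish on $[H,\infty)$ and satisfy $|f_i(s)|,|f_i'(s)|\le e^{\kappa s}$. Using (A) if $\bar e_i>D_0$, and (B) otherwise, we get $|\int f_i\,d\nu_i^+|\le C\bar e_ie^{\kappa\max(s_i,0)}$. Hence

$$\frac1n\sum_{\text{miscued}}\Big|\int f_i\,d\nu_i^+\Big|\le C\delta,\tag{15}$$

with $C$ independent of $L$.

The remaining neurons with $0\le s_i\le L+4$ are *regular*. Each fires exactly once in $[0,H]$, at $t_i=s_i+d_i$. Put $d_i=0$ for all other neurons. By (13),

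$$|d_i|\le C\delta^{1/8},\qquad\operatorname{Av}|d|\le C_L\delta .$$

A neuron of none of the three kinds has $\nu_i^+=0$ on $[0,L+7/2]$.

*Step 6: a renewal equation.* Define

$$\phi(x)=\frac1{hn}\sum_jK(x-s_j)\,d_j .$$

Its supremum and its variation are at most $C_L\delta$. From now on $\operatorname{Av}$ runs over $0\le s_i\le L+3$. We call a family of terms *small* if the average of their moduli is at most $C_L\delta^{9/8}$. We claim that

$$d_i=\phi(s_i)+R_i+\text{small},\qquad\operatorname{Av}\,e^{\kappa s_i}|R_i|\le CL\delta .\tag{16}$$

Neurons that are not regular contribute only small terms, because there are so few of them. A regular neuron with $t_i=0$ has $s_i\le C\delta^{1/8}$. For these neurons (13) gives $d_i-\phi(s_i)=O(z_i+\bar e_i)+\text{small}$.

Every other regular neuron satisfies $V_i(t_i)=\theta$. Since $U'$ is Lipschitz, (9) and (14) give

$$hd_i+\Phi_i^+(t_i)+\Phi_i^-(t_i)=O(z_ie^{-\kappa s_i}+\bar e_i)+\text{small}.\tag{17}$$

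In $\Phi_i^+(t_i)$ the exceptional neurons contribute $O(C_L\delta^{3/2})$. The miscued neurons contribute $O(\delta e^{-\kappa s_i})$, by (15). The kernel $k_{ij}$ is Lipschitz and has a bounded second derivative away from $0$. For regular $j$ it follows that

$$k_{ij}(t_i-t_j)-k_{ij}(t_i-s_j)=-K(s_i-s_j)d_j+O\Big(|d_j|\big(\delta^{1/8}+1_{\{|s_i-s_j|\le C\delta^{1/8}\}}\big)\Big).\tag{18}$$

So the regular neurons contribute $-h\phi(s_i)+\text{small}$. Together with Step 1, this proves (16).

Insert (16) into the definition of $\phi$ and use equidistribution. On $[0,L+3]$ we obtain

$$h\phi(x)=\int_0^xK(x-x')\phi(x')\,dx'+F(x)+O(C_L\delta^{9/8}),\tag{19}$$

where $F(x)=\operatorname{Av}_jK(x-s_j)R_j$ satisfies $|F(x)|\le CL\delta e^{-\kappa x}$ for all $x\ge0$.

*Step 7: use of linear stability.* The Laplace transform $\hat K$ is $O(1/|\lambda|)$ on $\operatorname{Re}\lambda\ge-\kappa$. For a stable wave there is therefore $\lambda_0\in(0,\kappa)$ such that $0$ is the only zero of $E$ with $\operatorname{Re}\lambda\ge-\lambda_0$.

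The resolvent $\Gamma$ of (19) has the transform $\hat K/E=\hat K/h+\hat K^2/(hE)$. The last term is $O(|\lambda|^{-2})$, so its inversion contour can be moved to $\operatorname{Re}\lambda=-\lambda_0$. This gives $\Gamma(x)=\Gamma_\infty+O(e^{-\lambda_0x})$. Since $\phi=(F+\Gamma*F)/h+O(C_L\delta^{9/8})$, the number $\psi=(\Gamma_\infty/h)\int_0^\infty F$ satisfies

$$|\psi|\le CL\delta,\qquad|\phi(x)-\psi|\le CL\delta e^{-\lambda_0x}+C_L\delta^{9/8}\quad(0\le x\le L+3).\tag{20}$$

*Step 8: the new error.* Define $[\nu]_t$ like $\|\nu\|_t$, with the extra condition $f(t)=0$. Then

$$\int_{t-2}^{t-1}\|\nu\|_s\,ds\le C[\nu]_t .\tag{21}$$

To see this, split a test function for $\|\nu\|_s$ into $f(x)-f(s)e^{\kappa(x-s)}$ and $f(s)e^{\kappa(x-s)}$. The first piece, extended by zero beyond $s$, is a bounded multiple of a test function for $[\nu]_t$. The second contributes at most $|m(s)|$, where $m(s)=\int_{x<s}e^{\kappa(x-s)}d\nu(x)$. Finally, $\int_{t-2}^{t-1}|m|$ is the integral against $\nu$ of

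$$x\mapsto\int_{t-2}^{t-1}1_{\{s>x\}}\,\operatorname{sign}m(s)\;e^{\kappa(x-s)}\,ds,$$

which is again a bounded multiple of such a test function.

Inequality (7) follows from (21) and (14). For (8) we estimate $n^{-1}\sum_i[X_i-X_i^{\mu,\psi}]_{L+2}$. The cue and the miscued neurons contribute at most $C\delta e^{-\kappa L}$. The exceptional neurons contribute at most $C_L\delta^{3/2}$. Shifting the ideal spikes at negative times costs at most $C|\psi|e^{-\kappa L}$. What remains is at most

$$C\operatorname{Av}\,e^{\kappa(s_i-L)}|d_i-\psi|\le CL\delta e^{-\lambda_0L}+C_L\delta^{9/8},$$

by (16) and (20). Now (21) gives (8). ∎

### 3.3 Proof of Theorem 1

*(a)* Choose $L$, and then $\delta_0$, so that the Proposition applies to every $\delta\le\delta_0$ and the right side of (8) is less than $\delta/2$. Apply it to the finitely many values $2^{-k}\delta_0$, $0\le k\le k_0$.

The Proposition is uniform over cues, and the history before any time is itself a cue. So whenever the error is below one of these values, it is below half that value at some time between $L$ and $L+1$ later. In between, (7) applies. Iteration gives (6) with the additive term $C_L2^{-k_0}\delta_0$, and $k_0$ is arbitrary.

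*(b)* Put $\varepsilon=(\Xi-\Delta)/6$. Take $\ell$ large and $\delta_1$ small. Consider a pattern that satisfies Lemma 3(iii) with $\Lambda=2\ell+4$, and suppose that its error is below $\delta_1$ at a time $t\ge1$. Translate this time to $0$, and define $\nu_i$ and $e_i$ as before. At $t_0=-1/2$ the network runs freely, and

$$u_i(t_0)=U(t_0-s_i)+\xi_i(t_0)+(Zv)_i+O(\delta_1),\qquad|v_j|\le Ce_j .$$

At most $(2\ell+1)n$ neurons have $|s_i|\le\ell$, and at most $n$ have $e_i>\delta_1$. By Lemma 2, at most $n$ have $|(Zv)_i|>\varepsilon$. Some neuron outside these three sets therefore has $\xi_i(t_0)>\Xi-\varepsilon$.

Its spikes $s<0$ satisfy $\sum e^{\kappa s}\le\delta_1+2e^{-\kappa\ell}$. So it has no spike in $[-1-r,0)$, and its reset term at $t_0$ is below $\varepsilon$. But then $V_i(t_0)\ge\theta-\Delta+\Xi-5\varepsilon>\theta$, and it must fire. This is a contradiction.

*(c)* Let $E(\lambda)=0$ with $\lambda>0$, and put $d(x)=\tfrac12\kappa\delta(e^{\lambda x}-1)$. As the cue, move every ideal spike at $x<0$ to $x+d(x)$. Then $n^{-1}\sum_i e_i<\delta$, and Steps 1–6 apply.

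No neuron is miscued, and $\bar e_i=o(1)$ for $s_i\ge0$. The vectors $v^{(1)},v^{(2)}$ have arbitrarily small mass outside a long arc, so Lemma 2 gives $\operatorname{Av}z=o(1)$. Expanding as in (18), we find for regular $i$

$$\Phi_i^-(t_i)=-F_0(s_i)+O(\delta^{9/8}),\qquad F_0(x)=\int_{-\infty}^0K(x-x')\,d(x')\,dx' .$$

Step 6 now shows that $d_i=\phi_1(s_i)+\text{small}$, where $\phi_1=\phi+F_0/h$. It also shows that $\phi_1$ solves (19) with $F_0$ in place of $F$. Since $E(0)=E(\lambda)=0$, the function $d$ solves the same equation without the error term. By Gronwall's inequality, $d_i=d(s_i)+\text{small}$.

Let $t\in[L,L+1]$ and $|\psi|\le T/2$. For a regular neuron with $s_i\in[L-2,L-1]$, a tent function at $t_i$ gives

$$\|X_i-X_i^{\mu,\psi}\|_t\ge C^{-1}\min(|d_i-\psi|,1/4).$$

On this interval the slope of $d$ is at least $C^{-1}\delta e^{\lambda L}$. Hence, for small $\delta$,

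$$\operatorname{err}^\mu(t)\ge C^{-1}\delta e^{\lambda L}-C_L\delta^{9/8}.$$

Take $L$ large and then $\delta$ small.

The conclusions of (b) and (c) are each incompatible with (6), which gives the statements about $a_c$. ∎

## 4 The case of an arbitrary synaptic matrix

Following Gardner [4], we drive each neuron with the exact pattern and ask whether it responds correctly. Under this drive the global inhibition is constant in the limit $N\to\infty$, so we absorb it into a freely chosen threshold.

Fix a tolerance $\ell>0$. Call the pair $(i,\mu)$ *correct* if, for some threshold, the input $\sum_jJ_{ij}\tilde S(t-s_j^\mu)$ reaches the threshold within $\ell$ of $s_i^\mu$ and nowhere else in the period. The threshold may even depend on $i$ and $\mu$.

For the rule (2) with a retrieval wave, $a<\eta$ and $\ell$ large, all but a vanishing fraction of the pairs are correct. This follows by applying Lemma 3(i) and (ii) to unit intervals covering the period.

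**Theorem 2.** *Fix $a,\ell,\beta>0$. W.h.p., every real matrix $J$ with zero diagonal has at most $(1/a+\beta)NP$ correct pairs. In particular, for $a>1$ every such matrix fails on a positive fraction of the pairs.*

*Proof.* By Markov's inequality it suffices to prove the corresponding bound for one row. We may take $\beta<1/4$. Measure time from $s_i^\mu$, which leaves the other firing times independent and uniform.

Let $S^\circ$ be $\tilde S$ minus its mean. For $w\in\mathbb R^{N-1}$ put

$$V_w^\mu(t)=\sum_jw_jS^\circ(t-s_j^\mu),\qquad\sigma^2=\frac1T\int_0^T(S^\circ)^2\sim\frac{\|S\|^2}T .$$

If $\mu$ is correct for the row $w$, then $w\ne0$ and $V_w^\mu$ attains its maximum in $[-\ell,\ell]$. Appendix B shows that w.h.p., for all $w$,

$$\sum_\mu\max_{|t|\le\ell}V_w^\mu(t)^2\le(1+\beta)\sigma^2N\|w\|_2^2,\qquad\sum_\mu\max_tV_w^\mu(t)^2\le CN\|w\|_2^2 .\tag{22}$$

The idea is that each correct pattern uses about $2\sigma^2\ln T$ of the first sum when $\|w\|_2=1$. A few dominant weights need separate treatment.

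Put $k=\lceil N^{1/4}\rceil$. Let $\mathcal H$ be the set of vectors with at most $k^2$ nonzero entries, all in $N^{-3}\mathbb Z\cap[-N^3,N^3]$. It has $e^{o(N)}$ elements. Put $R=\lfloor T/\ln^2T\rfloor$. For $y\in\mathcal H$ and $0\le q<R$, let $H_q$ be the maximum of $V_y^\mu$ on the interval $qT/R+[-\ell,\ell]$, attained at $t_q$. The law of $(H_q)$ is invariant under cyclic shifts. Normalize $\max_j|w_j|=1$.

*Case 1: at most $k^2$ entries of $w$ have modulus at least $N^{-3}$.* Then $w$ is within $\ell^1$ distance $N^{-2}$ of some $y\in\mathcal H$ with an entry $|y_j|=1$. A correct pattern has $H_0\ge\max_qH_q-CN^{-2}$.

We first exclude near ties. There is $t_*$, independent of $T$, such that $\tilde S''\ge c_T>0$ on $[t_*,T)$. Except with probability $CR/T$, the time $s_j^\mu$ lies farther than $t_*$ from all $R$ intervals. Fix the other firing times and let $s_j^\mu$ vary in one of the remaining arcs. For $q\ne q'$, the derivative of $H_q-H_{q'}$ is almost everywhere

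$$-y_j\big[\tilde S'(t_q-s_j^\mu)-\tilde S'(t_{q'}-s_j^\mu)\big].$$

It has constant sign and modulus at least $c_T$. So the probability of a tie within $CN^{-2}$ on these arcs tends to zero as $N\to\infty$.

By symmetry, $H_0$ is the strict maximum with probability at most $1/R$. The necessary condition for correctness thus has probability below $\beta/2$. By Hoeffding's inequality and a union bound over $\mathcal H$, every such row has at most $\beta P$ correct patterns.

*Case 2: more than $k^2$ entries have modulus at least $N^{-3}$.* Order the entries by decreasing modulus. Among those of ranks $1,k+1,\dots,k^2+1$, two successive ones differ by a factor of at most two, because $2^{-k}<N^{-3}$. Cut the vector just before the first of the two, and rescale. Up to an $\ell^1$ error that tends to zero, we get $w=y+z$, where $y\in\mathcal H$ and

$$\|z\|_2=1,\qquad\|z\|_\infty\le2/\sqrt k,\qquad z=0\text{ on the support of }y.$$

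For each $y$ choose a $(1/T)$-net inside the set of such $z$, with at most $(3T)^N$ points. Let $z'$ be the net point nearest to $z$, and put $x=\sqrt{2(1-2\beta)\ln T}$. We discard three sets of patterns.

First, discard those with $\max_t|V^\mu_{z-z'}|>\sigma$. By (22) there are at most $CN/T\le\beta P$ of them.

Second, discard those for which at most $T^{1-\beta}$ indices $q$ have $H_q\ge H_0$. By cyclic symmetry this event has probability at most $T^{1-\beta}/R<\beta/2$. So w.h.p. it occurs for at most $\beta P$ patterns, simultaneously for all $y\in\mathcal H$.

Third, for each pattern outside the second set, select the first $\lceil T^{1-\beta}\rceil$ indices with $H_q\ge H_0$. Discard the pattern if $V_{z'}^\mu(t_q)\le x\sigma$ at all of them. To estimate the probability of this, condition on the firing times in the support of $y$, which fixes the $t_q$. Since $\|z'\|_\infty\to0$, the vector $(V^\mu_{z'}(t_q))_q$ obeys the central limit theorem, uniformly in $z'$ and the $t_q$. Its variances are $\sigma^2$. Its covariances are

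$$\frac1T\int_0^T\tilde S(t_q-s)\tilde S(t_{q'}-s)\,ds-\Big(\frac1T\int S\Big)^2,$$

which are negative for large $T$, because the points are at least $\ln^2T-2\ell$ apart.

By Slepian's inequality [23], negatively correlated Gaussians stay below a level with probability at most that of independent ones. The standard Gaussian tail at $x$ is at least $T^{-1+2\beta}/(C\sqrt{\ln T})$. Hence the probability of discarding is at most $\exp(-T^{\beta/2})$. The probability that some pair $(y,z')$ loses $\beta P$ patterns in this way is at most

$$e^{o(N)}(3T)^N\,2^P\exp(-\beta PT^{\beta/2})\to0 .$$

A correct pattern that survives has an index $q$ with $H_q\ge H_0$ and $V_z^\mu(t_q)\ge(x-1)\sigma$. The maximum of $V_w^\mu$ lies in $[-\ell,\ell]$, where $V_y^\mu\le H_0$. It follows that $\max_{|t|\le\ell}V_z^\mu\ge(x-2)\sigma$ for large $N$. By (22), the number of correct patterns is at most

$$3\beta P+\frac{(1+\beta)N}{(x-2)^2}=\Big(3\beta+\frac{1+\beta+o(1)}{a(1-2\beta)}\Big)P .$$

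As $\beta$ is arbitrary, the theorem follows. ∎

## 5 The role of global inhibition

The bound of Theorem 2 corresponds to $\eta=1$, that is, to a window proportional to $S$. We now ask how closely a stable replay can approach it. Let

$$\gamma=\frac{g\int S_I}{\Delta}\in[0,1)$$

be the fraction of the excitation that is cancelled by inhibition at the firing time.

### 5.1 Weak inhibition limits the capacity for every window

**Theorem 3.** *For every retrieval wave (4) with $\gamma\le1/2$, whatever the window, the speed and the time constants,*

$$a_c\le\frac{3}{3+(1-2\gamma)^2}.$$

*In particular, $a_c\le3/4$ without global inhibition.*

*Proof.* Suppose that $a_c>0$. By Theorem 1, $E$ has no positive zero. Since $E(0)=0$ and $E(+\infty)=h>0$, this forces

$$0\le E'(0)=\int_0^\infty xK(x)\,dx=\langle W,xS'\rangle+g\int S_I .\tag{23}$$

Put $S_\perp=xS'+S/2$. Then (23) reads $\langle W,S_\perp\rangle\ge(\tfrac12-\gamma)\Delta$. Integration by parts shows that $S_\perp$ is orthogonal to $S$, and direct integration gives

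$$\frac{\|S_\perp\|^2}{\|S\|^2}=\frac14+\frac{2\tau_1\tau_2}{(\tau_1+\tau_2)^2}\le\frac34 .$$

By Bessel's inequality,

$$\|W\|^2\ge\frac{\Delta^2}{\|S\|^2}\Big(1+\frac{(1-2\gamma)^2}3\Big).$$

This bounds $\eta$, and $a_c\le\eta$. ∎

### 5.2 Strong inhibition brings the rule arbitrarily close to the optimum

Consider windows whose negative part is $b$ times as wide as the positive part:

$$W(t)=A\Big[S(t)-\frac1bS(-t/b)\Big],\qquad b\ge1.\tag{24}$$

**Theorem 4.** *Assume $\tau_{I,1}\le\tau_1$ and $\tau_{I,2}\le\tau_2$, and fix any $\theta,r,\rho$ and $b$. For every speed $c>1$ sufficiently close to $1$, there are $A,g>0$ for which (24) has a linearly stable retrieval wave of speed $c$. Its capacity satisfies*

$$a_c\to\frac b{b+1}\qquad\text{as }c\downarrow1 .$$

*Thus the supremum of $a_c$ over retrieval waves, as the window and the inhibition vary, is $1$.*

*Proof.* After (3), and up to a positive factor, the window is $W_c(x)=S(cx)-S(-cx/b)/b$. Choose $g$ by $g\int S_I=\gamma_0\|S\|^2$, where $\gamma_0<1$ will be fixed below. Then $U(0)\to(1-\gamma_0)\|S\|^2>0$ as $c\to1$. Multiplying $W_c$ and $g$ by a common positive factor achieves $U(0)=\theta$ and does not affect the properties checked next.

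*The wave conditions.* We have $h=\int S(cx)S'(x)\,dx$. This vanishes at $c=1$, where its derivative in $c$ is $\int xS'^2>0$. So $h>0$ for $c$ slightly above $1$.

The positive part of the window contributes $G_c(t)=\int S(cx)S(t+x)\,dx$ to $U(t)$. The negative part contributes nothing for $t\le0$ and a nonpositive amount for $t>0$. Since $S$ is log-concave, so is $G_c$. Hence $G_c'(0)=h>0$ implies $U(t)<U(0)$ for $t<0$.

The autocorrelation $G_1$ has a strict maximum at $0$ and vanishes at infinity, and $G_c\to G_1$ uniformly. Hence $U(t)<U(0)$ also for $t\ge r$ when $c$ is close to $1$. This proves (4).

*Stability for bounded $\lambda$.* At $c=1$ we have $h=0$ and $K=(S^2/2-gS_I)'$. Put $m_1=\tau_1+\tau_2$ and $m_2=\tau_1\tau_2$, and define $m_1',m_2'$ likewise from $S_I$. Then

$$\frac{E(\lambda)}{\lambda}=\|S\|^2\Big[\frac{\gamma_0}{D_2(\lambda)}-\frac1{2D_3(\lambda)}\Big],$$

where

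$$D_2=1+m_1'\lambda+m_2'\lambda^2,\qquad D_3=\Big(1+\frac{\tau_1\lambda}2\Big)\Big(1+\frac{\tau_2\lambda}2\Big)\Big(1+\frac{m_2\lambda}{m_1}\Big).$$

The zeros are those of $2\gamma_0D_3-D_2$. For $\gamma_0=1$ this cubic is

$$1+\Big(m_1-m_1'+\frac{2m_2}{m_1}\Big)\lambda+\Big(\frac{3m_2}2-m_2'\Big)\lambda^2+\frac{m_2^2}{2m_1}\lambda^3 .$$

Its coefficients are positive. The product of the middle two is at least $m_2^2/m_1$, which exceeds the product of the outer two. By the Routh-Hurwitz criterion, all roots have negative real part. Fix $\gamma_0<1$ so close to $1$ that this remains true.

The function $E(\lambda)/\lambda=\int K(x)(1-e^{-\lambda x})\lambda^{-1}dx$ depends continuously on $c$, uniformly on $\operatorname{Re}\lambda\ge0$. So for $c$ near $1$ it has no zero in any given bounded part of this half-plane.

*Stability for large $\lambda$.* This needs a separate argument, because $h\to0$. Write

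$$E(\lambda)=h+g\lambda\hat S_I(\lambda)-\widehat{W_cS'}(\lambda).$$

Since $W_cS'$ vanishes at $0$, the last term is $O(|\lambda|^{-2})$, uniformly for $c$ near $1$. The middle term is a positive multiple of $(\lambda^{-1}+m_1'+m_2'\lambda)^{-1}$. On $\operatorname{Re}\lambda\ge0$ its real part is nonnegative, and its modulus is at least $1/(C|\lambda|)$ for $|\lambda|\ge1$. Adding $h>0$ can only increase that modulus. Thus $E$ has no zero in the half-plane outside a disk that is independent of $c$.

The wave is therefore linearly stable, and Theorem 1 gives $a_c=\eta$. Finally, $\|W_c\|^2=(1+1/b)\|S\|^2/c$ and $\langle W_c,S\rangle\to\|S\|^2$, so $\eta\to b/(b+1)$. ∎

By (3), stretching the window gives the same capacities at any prescribed speed. Time compression itself therefore costs nothing to leading order.

### 5.3 The antisymmetric window

The window of [7] is (24) with $b=1$. Its time constants satisfy $\tau_1=2\tau_2$, and the inhibition there is twice as fast as the excitation. We use these kernels as $S$ and $S_I$. In units with $\tau_1=1$, the excitation and the squared cosine at speed $c$ are

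$$\Delta(c)=\frac{3Ac^2}{2(c+1)(c+2)(2c+1)},\qquad\eta(c)=\frac{162\,c^3}{(c+1)^2(c+2)^2(2c+1)^2}.$$

The function $\eta$ decreases for $c>1$, starting from $\eta(1)=1/2$.

Without inhibition, $E'(0)=-c\Delta'(c)$, so (23) becomes $2c^3-7c-4\ge0$. A retrieval wave with positive capacity must then run more than $2.1$ times as fast as the learned pattern, and it has $a_c<0.35$. With inhibition, Theorem 4 gives stable replay at nearly the learned speed, with $a_c$ arbitrarily close to $1/2$.

## 6 Discussion

We have determined the capacity of the spike-timing-dependent rule for long patterns and compared it with a bound for all synaptic matrices. At a fixed time resolution a pattern carries $N\log_2T$ bits to leading order, so the load $a$ corresponds to $a/(2\ln2)$ bits per synapse. With global inhibition, a single pass of local plasticity thus approaches $0.72$ bits per synapse, the value familiar from sparse static patterns [3, 4].

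Each ingredient of the model has a separate task. The positive part of the window should match the postsynaptic potential at the speed of replay. The negative part cancels the mean crosstalk, as found in [7], but it also adds variance. An antisymmetric window loses half of the capacity for this reason, while a wide and shallow negative part loses little. Depression windows wider than the potentiation window have been measured in the cortex [24]. Inhibition supplies stability, and by Theorem 3 it must cancel at least about half of the excitation in any nearly optimal retrieval wave.

The results have several limitations. They are asymptotic in $T$, and they do not predict the values simulated in [7, 9, 10] at periods near 100 ms. The basin size $\delta_0$ depends on the window and the load, and may shrink as the optimum is approached. As in [7], the plastic synapses take both signs. Theorem 2 concerns the response to exact patterns, and does not cover networks that compute with their own deviations from the pattern. Theorem 3 concerns uniform replay with transversal crossings.

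Two extensions remain open. One is the gamma-locked replay of discrete patterns. The other is the Hodgkin-Huxley neuron, for which we expect the postsynaptic potential in $\eta$ to be replaced by the time-reversed presynaptic input of least energy that evokes a spike.

## Appendix

### A Proof of Lemma 1

We may condition on $y$ and $v$. Then $y^{\mathsf T}Zv$ is $1/n$ times a sum of $P-1$ independent copies of

$$Y=\sum_jv_jf(x_j),\qquad f(x)=\sum_iy_i\tilde W(x_i-x),$$

where the $x_i$ are independent and uniform on the circle. Put $\lambda=b\ln T/n$.

The function $f$ has mean zero. As the supports are disjoint, it is independent of the $x_j$ with $v_j\ne0$. The inequality $e^x\le1+x+\tfrac12x^2e^{|x|}$ gives

$$\mathbb E\big[e^{\lambda Y}\mid f\big]\le\exp\big(\epsilon_T\,e^{\lambda\|f\|_\infty}X\big),$$

where

$$X=\frac{\int_0^Tf^2}{pn\int_0^T\tilde W^2},\qquad\epsilon_T=\frac{b^2pq\ln^2T}{2T}\int_0^T\tilde W^2 .$$

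Here $\mathbb EX\le1$. For independent centered vectors of norms at most $c_i$ in a Hilbert space, the norm of the sum exceeds $x$ with probability at most $2\exp(-x^2/(2\sum c_i^2))$ [25]. Hence $\mathbb P(X>t)\le2e^{-t/2}$.

We always have $\lambda\|f\|_\infty\le bpW_\infty\ln T\le\tfrac12\ln T$. Moreover $\mathbb E\|f\|_\infty\le\mathbb E\int_0^T|f'|\le C_T\sqrt n$. So $\lambda\|f\|_\infty\to0$ in probability as $N\to\infty$, uniformly in $y$.

Split the expectation according to whether $e^{\lambda\|f\|_\infty}\le1+\omega/2$. By the Cauchy-Schwarz inequality,

$$\mathbb Ee^{\lambda Y}\le\mathbb Ee^{(1+\omega/2)\epsilon_TX}+\big(\mathbb Ee^{2\sqrt T\epsilon_TX}\big)^{1/2}\;\mathbb P\big(e^{\lambda\|f\|_\infty}>1+\omega/2\big)^{1/2}.$$

Since $\sqrt T\epsilon_T\to0$, the second term vanishes as $N\to\infty$ for large $T$. The first is at most $1+(1+\omega/2)\epsilon_T+O(\epsilon_T^2)$. Taking logarithms and multiplying by $P\sim anT/(2\ln T)$ proves the lemma. Replacing $W(t)$ by $W(-t)$ gives the transposed statement. ∎

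### B Proof of the bounds (22)

Let $f$ be a bounded complex function of mean zero on the circle, and put $\|f\|_T^2=T^{-1}\int_0^T|f|^2$. The $P\times(N-1)$ matrix $A_f=(f(s_j^\mu))$ has independent, identically distributed, centered and bounded entries.

The Bai-Yin theorem [26] states that, for $\alpha<1$, the extreme eigenvalues of $A_fA_f^*/N$ converge to $(1\pm\sqrt\alpha)^2\|f\|_T^2$. Thus w.h.p.

$$\big\|A_fA_f^*/N-\|f\|_T^2\,\mathrm{Id}\big\|\le4\sqrt\alpha\,\|f\|_T^2 .\tag{25}$$

Because the entries are bounded, $\|A_f\|^2/N$ also converges in mean. Its law is unchanged by translations of $f$. Apply this to $f=S^\circ(t-\cdot)$ and to its derivative, and integrate over $t$ in a fixed interval $I$. W.h.p., for all $w$,

$$\sum_\mu\int_I\big[(V_w^\mu)^2+(\dot V_w^\mu)^2\big]\le C|I|\,\sigma^2N\|w\|_2^2 .\tag{26}$$

Taking the whole period for $I$ gives the second bound in (22).

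For the first bound, take a grid of $d$ points $t_l$ with mesh $\vartheta$ in $[-\ell,\ell]$. Let $\varphi_m$ be a real orthonormal basis, for $\|\cdot\|_T$, of the span of the functions $S^\circ(t_l-\cdot)$. Each of these functions has norm $\sigma$, so

$$\max_lV_w^\mu(t_l)^2\le\sigma^2\sum_m(A_{\varphi_m}w)_\mu^2 .$$

Complex polarization of (25) gives $\|A_{\varphi_m}A_{\varphi_{m'}}^*/N-\delta_{mm'}\mathrm{Id}\|\le C\sqrt\alpha$. The matrix obtained by stacking the $A_{\varphi_m}$ therefore has squared norm at most $(1+Cd\sqrt\alpha)N$.

Between grid points, the square of the change of $V_w^\mu$ is at most $\vartheta\int_{-\ell}^\ell(\dot V_w^\mu)^2$. By (26) and Minkowski's inequality,

$$\Big(\sum_\mu\max_{|t|\le\ell}V_w^\mu(t)^2\Big)^{1/2}\le\big(1+Cd\sqrt\alpha+C\sqrt{\vartheta\ell}\big)\,\sigma\sqrt N\,\|w\|_2 .$$

Choose $\vartheta$ small, which fixes $d$, and then take $T$ large, so that $\alpha$ is small. ∎
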